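# One Noise-Free Weight Closes the Cube-Root Variational Gap of Infinitely Deep Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely deep Bayesian neural networks approximate their posterior by a neural stochastic differential equation (SDE) for the weights. This family was introduced as being able to approach the true posterior arbitrarily well. We prove that it cannot, whatever the size of the drift network. For smooth, nondegenerate networks and $n$ observations drawn from the model itself, the smallest Kullback–Leibler divergence to the posterior has order $n^{1/3}$. The optimal approximation has predictive variance of order $n^{-2/3}$, while the posterior's is at most $n^{-1+o(1)}$. For a fixed dataset in the low-noise limit, we determine the leading coefficient for vertical and horizontal cuts of the weights, up to a universal factor below $1.41$. A polynomial lower bound also holds for ordinary ReLU and tanh blocks. We then show that a form of partial stochasticity removes the obstruction. One additional weight without Brownian noise makes the gap arbitrarily small, whereas no number of additional stochastic weights changes its order.

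## 1. Introduction

A Neural ODE (Chen et al., 2018) is a residual network with a continuum of layers. Xu et al. (2022) made such networks Bayesian by placing an Ornstein–Uhlenbeck (OU) prior on the path of the weights and fitting a second SDE, with a neural drift $f_q(t,w_t)$, by variational inference. A central claim of that work is that enlarging the drift network brings the approximation arbitrarily close to the posterior. Their gradient estimator is designed to have vanishing variance in that limit. The same family remains in use (Yu & Fang, 2026).

Calvo-Ordoñez et al. (2024) confined the noise to some layers (a vertical cut) or to some coordinates (a horizontal cut). They proved that these PSDE-BNNs are universal conditional distribution approximators, and observed that they outperform fully stochastic networks. Sharma et al. (2023) had reached similar conclusions at finite depth.

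Universality, however, says only that a network can output a given distribution. It involves neither the posterior nor the evidence lower bound (ELBO) used for training. It therefore leaves open whether these networks perform Bayesian inference, what a given cut costs, and how removing noise could make inference better.

All three questions turn on memory. The likelihood depends on the accumulated effect of the layers, so under the posterior, later layers compensate for the fluctuations of earlier ones. A drift that sees only the current weights must store those fluctuations in the weights themselves, where noise keeps erasing them. Our contributions are as follows:

- We prove an uncertainty principle: under any Markov law for the weights, the output variance can decay only polynomially in the divergence from the prior (Theorem 4.1).
- We compute the variational gap of a cut, up to a universal factor, from the cube roots of the eigenvalues of the layerwise Fisher information (Theorem 4.2).
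- We show that the gap has order $n^{1/3}$ even when the prior and the likelihood are correct, and that the predictive variance then has the wrong order (Theorem 4.3).
- We show that one noise-free weight suffices for arbitrarily accurate inference (Theorem 4.4).

## 2. Background and Preliminaries

**SDEs as Approximate Posteriors.** The ELBO on path space rests on Girsanov's theorem (Tzen & Raginsky, 2019; Li et al., 2020). Boué & Dupuis (1998) showed that it is tight when the drift may depend on the whole past. Xu et al. (2022) invoke this result, but their drift depends only on the present. The distinction is harmless for latent SDEs observed at finitely many times, whose posterior is Markov. The gaps found there by Smith et al. (2026) concern subfamilies of Markov laws. Our lower bounds cover all Markov laws.

**Limits of Variational Families.** In regular parametric models, mean-field inference distorts the covariance but preserves its order $1/n$ (Wang & Blei, 2019). For neural networks, Foong et al. (2020) and Coker et al. (2022) prove failures of mean-field families, while Farquhar et al. (2020) argue that depth mitigates such restrictions. In linear regression, diagonal Gaussian families overestimate the predictive variance on the training inputs (see Harvey et al., 2026, and references therein). To our knowledge, no lower bound was known for the neural SDE family of Xu et al., whose marginals are neither Gaussian nor factorised.

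**Partial Stochasticity and Memory.** Sharma et al. (2023) remark that fully stochastic layers can destroy information about the input. Here the lost information concerns earlier weights. Ober & Aitchison (2021) correlate the layers of a finite network by propagating inducing inputs through it. Theorem 4.4 shares their idea of carrying a state through the layers.

## 3. Method

### 3.1. Vertical and Horizontal Cuts

Shift the stochastic window $[t_1,t_2]$ to $[0,T]$, where $T\le1$, and let $w_t\in\mathbb R^d$ collect the stochastic weights. The deterministic weights are held at arbitrary fixed values. If $t_2<1$, the weights restart from a deterministic value at $t_2$, as in the `fix_w2` configuration of Calvo-Ordoñez et al. The network is then

$$h_0=a(x),\qquad \mathrm dh_t=f(t,h_t;w_t)\,\mathrm dt,\qquad F_x(w)=\Psi(h_T),$$

where $a$ and $\Psi$ contain the layers before and after the window. The fully stochastic network is a special case.

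The prior $P$ is the law of $\mathrm dw_t=-w_t\,\mathrm dt+\sigma\,\mathrm dB_t$, started at a fixed $w_0$. The approximate posterior solves $\mathrm dw_t=f_q(t,w_t)\,\mathrm dt+\sigma\,\mathrm dB_t$. Its law belongs to

$$\mathcal M=\{\text{laws of continuous Markov processes on }[0,T]\text{ with values in }\mathbb R^d\}.$$

Our lower bounds hold on all of $\mathcal M$. The matching upper bounds use drifts that are affine in $w$.

### 3.2. Training the Network

Stack the outputs on the training inputs into $F(w)\in\mathbb R^m$ and the targets into $y\in\mathbb R^m$. For a Gaussian likelihood of precision $\beta$, the negative ELBO is, up to a constant,

$$J_\beta(Q)=\tfrac\beta2\,\mathbb E_Q|F-y|^2+\mathrm{KL}(Q\|P).$$

The posterior is $\Pi_\beta=Z_\beta^{-1}e^{-\beta|F-y|^2/2}P$, and $\mathrm{KL}(Q\|\Pi_\beta)=J_\beta(Q)+\log Z_\beta$. We study

$$\mathrm{Gap}_\beta=\inf_{Q\in\mathcal M}\mathrm{KL}(Q\|\Pi_\beta).$$

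The variance of a random vector means the trace of its covariance. Predictive variance refers to $F$, without observation noise. Matrices carry the Frobenius norm.

### 3.3. Layerwise Sensitivity

Theorems 4.2 and 4.3 use the following condition.

**Assumption S.** The maps $a$ and $\Psi$ are smooth, and $f$ is continuous and is smooth in $(h,w)$. Each derivative of positive order of $a$, of $\Psi$, and of $f$ with respect to $(h,w)$, is bounded. Moreover,
$$|\partial_wf(t,h;w)-\partial_wf(s,h;w)|\le C(1+|h|+|w|)\,|t-s|.$$

An example is the block $V\tanh(U\tanh(h)+c_1)+c_2$ with stochastic biases. Its matrices may be deterministic and Lipschitz in $t$, or stochastic and smoothly clipped.

Under Assumption S, $F$ is differentiable on $L^2([0,T];\mathbb R^d)$, with $DF(w)\xi=\int_0^TA_t(w)\xi_t\,\mathrm dt$. The rows of $A_t(w)$ for one input are $D\Psi(h_T)\,\frac{\partial h_T}{\partial h_t}\,\partial_wf(t,h_t;w_t)$. Define the layerwise Fisher information and the sensitivity by

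$$H_t(w)=\sigma^2A_t(w)^\top A_t(w),\qquad \mathcal S(w)=\int_0^T\operatorname{tr}\big(H_t(w)^{1/3}\big)\,\mathrm dt.$$

## 4. Inference Guarantees

### 4.1. Markov Posteriors Obey an Uncertainty Principle

The first result requires a stochastic output bias but no smoothness.

**Theorem 4.1.** *Write $w=(v,b,v')$, where $b$ is scalar and the network does not use $v'$. Suppose that $f(t,h;w)=g(t,h;v)+b\,e$, that $\Psi$ is linear with $\Psi e\ne0$, and that $g$ is continuous with*
$$|g(t,h;v)-g(t,h';v)|\le L(1+|v|)^p|h-h'|$$
*for some $p\ge0$. Then, for every input $x$ and every $Q\in\mathcal M$,*

$$\operatorname{Var}_Q(F_x)\ \ge\ c\,\big(1+\mathrm{KL}(Q\|P)\big)^{-2-3p/2},$$

*where $c>0$ does not depend on $x$, $Q$ or the dimension of $v'$. Consequently, for any training inputs and almost every $y$ under the prior law of $F$, there is $c'>0$ such that*

$$\mathrm{Gap}_\beta\ge c'\beta^{2/(6+3p)}\qquad\text{for all large }\beta.$$

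A fully stochastic two-layer block with ReLU, softplus or tanh activation has $p=2$, so its gap is at least of order $\beta^{1/6}$. The coordinates $v'$ are spare stochastic weights that the drift may use as memory. The bound is the same however many there are.

### 4.2. The Cost of a Cut Follows a Cube-Root Law

Call $w\in L^2$ a *regular fit* if $F(w)=y$ and $DF(w)$ is onto. Set

$$\Lambda_+=\inf\{\mathcal S(w):w\text{ a regular fit}\},\qquad \Lambda_-=\lim_{\varepsilon\downarrow0}\ \inf\{\mathcal S(w):|F(w)-y|\le\varepsilon\},$$

$$c_-=\frac{\pi\,(4^{1/3}-1)}{2\sqrt3\;6^{1/3}\log2}\approx0.423,\qquad c_+=\frac{3}{2^{7/3}}\approx0.595.$$

**Theorem 4.2.** *Suppose that Assumption S holds and that a regular fit exists.*

*(i) The gap satisfies*
$$c_-\Lambda_-\le\liminf_{\beta\to\infty}\frac{\mathrm{Gap}_\beta}{\beta^{1/3}}\le\limsup_{\beta\to\infty}\frac{\mathrm{Gap}_\beta}{\beta^{1/3}}\le c_+\Lambda_+.$$

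*(ii) If the tangent kernel $DF\,DF^*$ is uniformly positive definite on $\{|F-y|\le\varepsilon\}$ for some $\varepsilon>0$, then $\Lambda_-=\Lambda_+>0$.*

*(iii) Suppose $\Lambda_->0$. Any $Q_\beta\in\mathcal M$ with $J_\beta(Q_\beta)=O(\beta^{1/3})$, and in particular any near-maximiser of the ELBO, has $\operatorname{Var}_{Q_\beta}(F)\asymp\beta^{-2/3}$. In contrast, $\operatorname{Var}_{\Pi_\beta}(F)=O(\beta^{-1}\log\beta)$.*

At a high level, pulling the weights towards a fit at rate $\lambda$ costs order $\lambda$ in divergence and leaves an output variance of order $\lambda^{-2}$. Balancing $\lambda$ against $\beta\lambda^{-2}$ gives the cube root.

The main work is to show that no nonlinear drift does substantially better. Conditioning on a grid makes the pieces of a Markov path independent, so their effects on the output cannot cancel. We then bisect each piece repeatedly. Each eigenvalue of $H_t$ is charged at its own scale, and summing over scales produces $\operatorname{tr}H_t^{1/3}$.

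### 4.3. The Gap Persists in Correctly Specified Models

Let $x_1,x_2,\dots$ be any bounded sequence of inputs. Draw $w^\circ\sim P$ and observe $y_i=F_{x_i}(w^\circ)+\epsilon_i$ for $i\le n$, with independent standard Gaussian errors. Write $\Pi_n$ and $\mathrm{Gap}_n$ for the posterior and the gap. Let $\mathcal S_n$ be the sensitivity of $n^{-1/2}(F_{x_i})_{i\le n}$, and put $s_n=\inf_w\mathcal S_n(w)$.

**Theorem 4.3.** *Suppose that Assumption S holds and that $\liminf s_n>0$. Then*

$$\mathrm{Gap}_n\ge\big(c_-s_n-o_{\mathbb P}(1)\big)\,n^{1/3}\qquad\text{and}\qquad\mathrm{Gap}_n=O_{\mathbb P}(n^{1/3}).$$

*If $Q_n\in\mathcal M$ satisfies $\mathrm{KL}(Q_n\|\Pi_n)=O_{\mathbb P}(n^{1/3})$, then for every $\gamma>0$,*

$$\frac1n\sum_{i\le n}\operatorname{Var}_{Q_n}(F_{x_i})\asymp_{\mathbb P}n^{-2/3},\qquad\frac1n\sum_{i\le n}\operatorname{Var}_{\Pi_n}(F_{x_i})=O_{\mathbb P}(n^{-1+\gamma}).$$

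The condition on $s_n$ holds whenever the network has a linear readout and a stochastic bias as in Theorem 4.1. Indeed, $|\partial h_T/\partial h_t-I|\le C(T-t)$, so the derivative with respect to that bias is bounded away from zero on a fixed interval.

### 4.4. One Noise-Free Weight Makes the ELBO Tight

Calvo-Ordoñez et al. exclude horizontal cuts in which a noise-free coordinate reads the stochastic ones, because that coordinate then becomes random. Such a coordinate is a memory that noise does not erase. We do not pass it to $f$, so the prior and the posterior are unchanged.

**Theorem 4.4.** *(i) Let $\Pi\propto e^{-\ell}P$, where $\ell\in L^2(P)$ is bounded below. For every $\varepsilon>0$, there are bounded ReLU networks $u$ and $k$ such that the law $Q$ of $w$ under*

$$\mathrm dw_t=\big(-w_t+\sigma u(t,z_t)\big)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad \mathrm dz_t=k(t,w_t)\,\mathrm dt,\qquad z_0=0\in\mathbb R,$$

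*satisfies $\mathrm{KL}(Q\|\Pi)\le\varepsilon$. The usual formula $\mathrm{KL}(Q\|P)=\frac12\mathbb E_Q\int_0^T|u|^2\,\mathrm dt$ remains valid.*

*(ii) In the setting of Theorem 4.2, $m$ noise-free coordinates and affine drifts achieve $\mathrm{KL}(Q\|\Pi_\beta)=O(\beta^{1/4})$.*

Part (i) covers the posteriors of Theorems 4.2 and 4.3, and those of unclipped tanh blocks, because their outputs grow at most linearly in $\|w\|_\infty$. It gives no useful bound on network size. Part (ii) shows that when $\Lambda_->0$, even a linear memory eventually beats every nonlinear Markov drift. All proofs are in Appendix A.

## 5. Consequences for Network Design

**A solvable example.** Take one input, $f=w\in\mathbb R$ and $a=\Psi=\mathrm{id}$. The posterior is Gaussian and $\mathcal S\equiv T\sigma^{2/3}$. For large $\beta$, the gap lies between $0.42$ and $0.60$ times $T(\sigma^2\beta)^{1/3}$.

**Choosing the cut.** Along a fixed trajectory of all the weights, a vertical cut restricts the integral in $\mathcal S$. A horizontal cut replaces $H_t$ by a principal submatrix. Neither can increase $\mathcal S$, the latter by eigenvalue interlacing. Since $\log Z_\beta=O(\log\beta)$, the leading term of the optimal $J_\beta$ is approximation error. The ELBO can therefore prefer less stochasticity for reasons unrelated to the evidence.

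**Weighting the KL term.** Giving the divergence a weight $\kappa\le1$ replaces $\beta$ by $\beta/\kappa$. The variance in Theorem 4.2 then has order $(\kappa/\beta)^{2/3}$. This matches the observation variance $1/\beta$ only when $\kappa\asymp\beta^{-1/2}$, so no fixed weight corrects its order.

## 6. Conclusion and Future Work

The neural SDE family of infinitely deep Bayesian networks has an intrinsic cube-root gap, and one noise-free weight removes it. In this sense, partial stochasticity is strictly more powerful than full stochasticity for variational inference.

We have not determined the constant between $c_-$ and $c_+$, or the sharp exponent for unclipped matrices. Our lower bounds assume a Gaussian likelihood, fixed deterministic weights and continuous depth. Classification, fixed-step solvers and the efficient training of memory weights remain open.

## Appendix A. Proofs

### A.1. Standard Tools

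Rescaling the weights leaves $H_t$ unchanged, so we take $\sigma=1$. Let $W$ be the law of $w_0+B$, and let $\mathsf B_\tau$ be the law of the Brownian bridge from $0$ to $0$ on $[0,\tau]$. Under $\mathsf B_\tau$, we have $\int\xi\sim N(0,\tau^3I/12)$. The *bridge* of a path on an interval is the path minus its linear interpolation there. By Girsanov's theorem and Itô's formula,

$$\log\frac{\mathrm dW}{\mathrm dP}=\frac12\Big(|w_T|^2-|w_0|^2-Td+\int_0^T|w_t|^2\,\mathrm dt\Big).\tag{1}$$

In particular, $\mathrm{KL}(Q\|W)\le\mathrm{KL}(Q\|P)+C$. We use the following facts. See Boucheron et al. (2013) and Bogachev (1998) for the named inequalities.

**(T1)** The Donsker–Varadhan inequality states that $\mathbb E_Q\,g\le\mathrm{KL}(Q\|R)+\log\mathbb E_R\,e^g$. With Fernique's theorem, it gives $\mathbb E_Q\|w\|_\infty^2\le C_R(1+\mathrm{KL}(Q\|R))$ for a Gaussian path law $R$. Brownian scaling then gives
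$$\mathbb E_Q\Big(\int_0^\tau|\xi|\Big)^2\le C\tau^3\big(1+\mathrm{KL}(Q\|\mathsf B_\tau)\big).$$

**(T2)** Let $\xi_j$ be independent paths, with $K_j=\mathrm{KL}(\xi_j\|\mathsf B_\tau)$. Suppose that replacing $\xi_j$ by $\xi_j'$ changes a vector $R(\xi)$ by at most $\eta\int|\xi_j-\xi_j'|$. The Efron–Stein inequality and (T1) give
$$\operatorname{Var}R\le C\eta^2\tau^3\sum_j(1+K_j),$$
where $C$ depends only on the dimension of the paths.

**(T3)** For $H\succeq0$, write $\operatorname{Var}_HY=\mathbb E[(Y-\mathbb EY)^\top H(Y-\mathbb EY)]$. Applying (T1) to $Y-\mathbb EY$ gives
$$\mathrm{KL}(Y\|N(0,vI))+\tfrac12\operatorname{Var}_HY\ge\frac{|\mathbb EY|^2}{2v}+\tfrac12\log\det(I+vH).$$
For scalar $Y$, the maximum-entropy property of Gaussians gives $\operatorname{Var}Y\ge v\exp(-1-2\,\mathrm{KL}(Y\|N(0,v)))$.

**(T4)** For a Gaussian element $\xi$ of $L^2$, the Poincaré inequality states that $\operatorname{Var}R(\xi)\le\|\operatorname{Cov}\xi\|_{\rm op}\,\mathbb E\|DR(\xi)\|_{\rm HS}^2$.

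**(T5)** Given the values of a Markov process on a finite grid, the pieces between grid points are independent and Markov. They remain independent after conditioning on one function of each piece. A piece remains Markov when conditioned to stay in a fixed tube, since the indicator of that event factorises at every time.

Finally, Assumption S and Grönwall's inequality give a constant $C_0$ such that

$$\begin{gathered}|A_t(w)|\le C_0,\qquad|A_t(w)-A_t(w')|\le C_0\big(|w_t-w'_t|+\|w-w'\|_2\big),\\ |A_t(w)-A_s(w)|\le C_0\big(|w_t-w_s|+(1+\|w\|_\infty)|t-s|\big).\end{gathered}\tag{2}$$

Thus $DF$ is bounded and Lipschitz on $L^2$ in Hilbert–Schmidt norm, and $\mathcal S$ is bounded and uniformly continuous. For the normalised map $n^{-1/2}(F_{x_i})_{i\le n}$ with bounded inputs, $C_0$ does not depend on $n$.

### A.2. Proof of Theorem 4.1

**Step 1: conditioning.** Let $K=\mathrm{KL}(Q\|P)$, which we may assume finite. Let $P'$ be the prior with the coordinate $b$ made Brownian. The scalar version of (1) gives $K':=\mathrm{KL}(Q\|P')\le K+C$. By (T1) applied to $v$, with probability at least $3/4$,

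$$L(1+\|v\|_\infty)^p\le L':=C(1+K)^{p/2}.\tag{3}$$

Fix a small $\delta\in(0,1)$. Put $T'=\min(T,\delta/L')$, $N=\lceil1+K'\rceil$ and $\tau=T'/N$. Divide $[T-T',T]$ into $N$ equal intervals, and let $\xi_j$ be the bridges of $b$ on them.

Let $\mathcal G$ be generated by the paths $v$ and $v'$, by $b$ on $[0,T-T']$, and by the grid values of $b$. Given $\mathcal G$, the $\xi_j$ are independent under $Q$ by (T5). Under $P'$ they are independent with law $\mathsf B_\tau$. Write $K_j$ for their conditional divergences.

The chain rule gives $\mathbb E\sum_jK_j\le K'\le N$. Hence the event that (3) holds and $\sum_jK_j\le4N$ belongs to $\mathcal G$ and has probability at least $1/2$.

**Step 2: the conditional variance.** On this event, write

$$F_x=(\mathcal G\text{-measurable term})+\Psi e\sum_j\int\xi_j+R,\qquad R=\Psi\int_{T-T'}^Tg(t,h_t;v_t)\,\mathrm dt.$$

By data processing, (T3) and Jensen's inequality, the middle term has conditional variance at least $|\Psi e|^2\exp(-9)\,N\tau^3/12$.

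Since $L'T'\le\delta$, Grönwall's inequality shows that $R$ satisfies (T2) with $\eta=C\delta$. Therefore $\operatorname{Var}(R\mid\mathcal G)\le C\delta^2N\tau^3$. Choose $\delta$, depending only on $\Psi$ and $e$, so that this is at most a quarter of the preceding bound. The triangle inequality for standard deviations gives

$$\operatorname{Var}_QF_x\ge\mathbb E\operatorname{Var}(F_x\mid\mathcal G)\ge cN\tau^3=c\,T'^3/N^2\ge c\,(1+K)^{-2-3p/2},$$

with $c$ decreasing from one occurrence to the next.

**Step 3: the gap.** Minimising $K+c\beta(1+K)^{-2-3p/2}$ over $K\ge0$ gives $\inf_{\mathcal M}J_\beta\ge c\beta^{2/(6+3p)}-1$.

Every Borel probability measure $\mu$ on $\mathbb R^m$ satisfies $\liminf_{r\to0}r^{-m}\mu(B(y,r))>0$ for $\mu$-almost every $y$ (Mattila, 1995, Theorem 2.12). Apply this to the prior law of $F$ with $r=\beta^{-1/2}$. It gives $\log Z_\beta\ge-\frac m2\log\beta-C$, which proves the claim. ∎

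### A.3. A Multiscale Lower Bound

Define

$$\varphi(x)=\log\frac{1+2x/3}{1+x/6},\qquad x\ge0.$$

Then $0\le\varphi\le\log4$ and $0\le\varphi'\le1/2$. The next lemma follows Lévy's midpoint construction of the Brownian bridge.

**Lemma 1.** *Let $\xi$ be a continuous Markov process on $[0,\tau]$ that vanishes at both ends and has $\mathrm{KL}(\xi\|\mathsf B_\tau)<\infty$. For every $H\succeq0$,*

$$\mathrm{KL}(\xi\|\mathsf B_\tau)+\tfrac12\operatorname{Var}_H\!\int\xi\ \ge\ \frac6{\tau^3}\Big|\mathbb E\!\int\xi\Big|^2+\sum_{i\ge1}2^{i-2}\operatorname{tr}\varphi(8^{-i}\tau^3H).$$

*Proof.* Let $\Sigma_r(\tau)$ be the sum over $i\le r$. We prove the inequality with $\Sigma_r(\tau)$ by induction on $r$, for all $\tau$ at once. The case $r=0$ follows from data processing and (T3).

Put $s=\tau/2$ and $Y=\xi_s$, and let $\xi^1,\xi^2$ be the bridges on the two halves. Then $\int\xi=sY+\int\xi^1+\int\xi^2$. Given $Y$, the two bridges are independent and Markov. Under $\mathsf B_\tau$, they have law $\mathsf B_s$ and $Y\sim N(0,sI/2)$.

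Let $U_i=\mathbb E[\int\xi^i\mid Y]$ and $U=U_1+U_2$. Apply the chain rule, the law of total variance, and the induction hypothesis given $Y$. Since $6(|U_1|^2+|U_2|^2)\ge3|U|^2$, the left side of the lemma is at least

$$2\Sigma_r(s)+\mathrm{KL}(Y\|N(0,sI/2))+\frac3{s^3}\mathbb E|U|^2+\tfrac12\operatorname{Var}_H(sY+U).$$

Split off the means of $Y$ and $U$. On the centred variables, use

$$\min_u\Big\{\frac{3|u|^2}{s^3}+\tfrac12(s\zeta+u)^\top H(s\zeta+u)\Big\}=\tfrac12\,\zeta^\top s^2H\,(I+s^3H/6)^{-1}\zeta.$$

By (T3), the preceding expression is at least

$$2\Sigma_r(s)+\tfrac12\operatorname{tr}\varphi(s^3H)+\frac{|\mathbb EY|^2}s+\frac{3|\mathbb EU|^2}{s^3}.$$

The first two terms equal $\Sigma_{r+1}(\tau)$. By Cauchy–Schwarz, the last two are at least $\frac3{4s^3}|s\,\mathbb EY+\mathbb EU|^2=\frac6{\tau^3}|\mathbb E\int\xi|^2$. ∎

**Lemma 2.** *Fix $C_0$ and $C_1$. As $\beta\to\infty$,*

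$$\mathrm{KL}(Q\|P)+\tfrac\beta2\operatorname{Var}_QF\ \ge\ \beta^{1/3}\big(c_-\,\mathbb E_Q\mathcal S-o(1)\big),$$

*uniformly over all $F$ satisfying (2), in any output dimension, and all $Q\in\mathcal M$ with $\mathrm{KL}(Q\|P)\le C_1\beta^{1/3}$.*

*Proof.* Fix $M\ge1$ and $\nu\in[M,2M]$. Constants below may depend on $M$ but not on $\nu$. Set

$$\tau=\nu\beta^{-1/3},\qquad N=\lfloor T/\tau\rfloor,\qquad\rho=\beta^{-1/12}.$$

For $j\le N$, let $\xi_j$ be the bridge of $w$ on $I_j=[(j-1)\tau,j\tau]$.

**Step 1: removing large fluctuations.** Call $j$ *good* if $\|\xi_j\|_\infty\le\rho$ and $|w_{j\tau}-w_{(j-1)\tau}|\le\rho$, and *bad* otherwise. Under $W$, the indices are bad independently, each with probability at most $Ce^{-c\beta^{1/6}}$. Applying (T1) to $c\beta^{1/6}\cdot\#\{\text{bad }j\}$ gives

$$\tau\,\mathbb E_Q\#\{\text{bad }j\}=O(\beta^{-1/6}).\tag{4}$$

Let $\mathcal G$ be generated by the grid values, the path on $[N\tau,T]$, the set of good indices and the bad bridges. By (T5), the good bridges are independent and Markov given $\mathcal G$. Let $K_j$ be their conditional divergences from $\mathsf B_\tau$. From now on, sums over $j$ run over good indices.

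Under $W$ and given $\mathcal G$, the good bridges are independent, each with law $\mathsf B_\tau$ conditioned on an event of probability at least $1-Ce^{-c\beta^{1/6}}$. The chain rule and (1) therefore give

$$\mathbb E\sum_jK_j\le\mathrm{KL}(Q\|W)+CNe^{-c\beta^{1/6}}\le\mathrm{KL}(Q\|P)+C.\tag{5}$$

**Step 2: linearisation.** Let $\bar w$ be the path with its good bridges replaced by zero. It is $\mathcal G$-measurable, and $\|\bar w\|_\infty\le\|w\|_\infty$. By (T1), the event $\Omega_0=\{\|\bar w\|_\infty\le\beta^{1/4}\}$ has probability $1-o(1)$.

Put $A^j=A_{(j-1)\tau}(\bar w)$ and $H^j=(A^j)^\top A^j$. On $\Omega_0$, (2) gives

$$|A_t(w)-A^j|\le C\rho\qquad(t\in I_j,\ j\text{ good})\tag{6}$$

for every choice of the good bridges in the convex set $\{\|\xi_j\|_\infty\le\rho\}$. Hence $R=F-\sum_jA^j\int\xi_j$ satisfies (T2), conditionally on $\mathcal G$, with $\eta=C\rho$.

Now use $|\alpha+\alpha'|^2\ge(1-\rho)|\alpha|^2-|\alpha'|^2/\rho$, conditional independence, and $\beta\tau^3\le8M^3$. On $\Omega_0$ we obtain

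$$\sum_jK_j+\tfrac\beta2\operatorname{Var}(F\mid\mathcal G)\ge(1-C\rho)\sum_j\Big[K_j+\tfrac12\operatorname{Var}_{\beta H^j}\Big(\int\xi_j\,\Big|\,\mathcal G\Big)\Big]-C\rho N.\tag{7}$$

**Step 3: summing over intervals.** By Lemma 1, the $j$th bracket in (7) is at least $\beta^{1/3}\tau\operatorname{tr}\psi_\nu(H^j)$, where

$$\psi_\nu(x)=\sum_{i\ge1}\frac{\varphi\big((2^{-i}\nu)^3x\big)}{4\cdot2^{-i}\nu}.$$

The function $\psi_\nu$ vanishes at zero and is Lipschitz with constant at most $M^2$. By (6), $\operatorname{tr}\psi_\nu(H^j)=\operatorname{tr}\psi_\nu(H_t(w))+O(\rho)$ for $t\in I_j$.

Take expectations in (7), bounding its left side below by zero outside $\Omega_0$. With (4) and (5), this gives

$$\mathrm{KL}(Q\|P)+\tfrac\beta2\operatorname{Var}_QF\ge\beta^{1/3}\Big(\mathbb E_Q\int_0^T\operatorname{tr}\psi_\nu(H_t)\,\mathrm dt-o(1)\Big),\tag{8}$$

uniformly in $\nu\in[M,2M]$.

**Step 4: averaging over scales.** Integrate (8) against the probability measure $\mathrm d\nu/(\nu\log2)$ on $[M,2M]$. The function $\psi_\nu(x)$ becomes

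$$\frac1{4\log2}\int_0^M\frac{\varphi(r^3x)}{r^2}\,\mathrm dr\ \ge\ c_-x^{1/3}-\frac1{2M}.$$

Here we used $\int_0^\infty r^{-2}\log(1+\alpha r^3)\,\mathrm dr=2\pi\alpha^{1/3}/\sqrt3$, and $\varphi\le\log4$ for the tail. Let $\beta\to\infty$ and then $M\to\infty$. ∎

### A.4. Proof of Theorem 4.2

**Step 1: smooth fits and the evidence.** Let $w^*$ be a regular fit. Choose smooth paths $e_1,\dots,e_m$ that vanish at $0$ and whose images under $DF(w^*)$ form a basis. By the implicit function theorem, each $w$ near $w^*$ in $L^2$ can be corrected to a regular fit $w+\sum_i\theta_ie_i$, with $|\theta|=O(\|w-w^*\|_2)$. Smooth paths starting at $w_0$ are dense in $L^2$, and $\mathcal S$ is continuous. We may therefore restrict the infimum in $\Lambda_+$ to such paths, and we take $w^*$ to be one.

Orthonormalise the $e_i$ for the inner product $\int\dot e\cdot\dot e'$. Under $W$, we can write $w=w^\perp+\sum_i\theta_ie_i$, with $\theta$ standard Gaussian and independent of $w^\perp$.

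Every uniform neighbourhood of $w^*$ has positive $W$-measure. So, for some $R$, there is positive probability that $\|w^\perp\|_\infty\le R$ and that $F(w^\perp+\sum_i\theta_i'e_i)=y$ for some $|\theta'|\le R$. Given such a $w^\perp$, the event $|\theta-\theta'|\le\beta^{-1/2}$ has probability at least $c\beta^{-m/2}$. The map $F$ is Lipschitz, and by (1), $\mathrm dP/\mathrm dW$ is bounded below on bounded sets. Thus, for $\beta\ge1$,

$$0\le-\log Z_\beta\le\tfrac m2\log\beta+C.\tag{9}$$

**Step 2: a Markov approximation.** Write $A_t=A_t(w^*)$, which is Lipschitz in $t$ by (2), and $H_t=A_t^\top A_t$. Let $\Gamma_t$ be a smooth path of symmetric positive definite matrices. Put $\lambda=\beta^{1/3}$ and let

$$\mathrm d\xi_t=-\lambda\Gamma_t\xi_t\,\mathrm dt+\mathrm dB_t,\qquad\xi_0=0.$$

The propagator of this equation has operator norm at most $e^{-c\lambda(t-s)}$. Hence

$$\sup_t\mathbb E|\xi_t|^2\le C/\lambda,\qquad\|\operatorname{Cov}\xi\|_{\rm op}\le C/\lambda^2.\tag{10}$$

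Change basis so that $DF(w^*)e_i$ is the $i$th unit vector. The bias $\theta=\mathbb EF(w^*+\xi)-y$ is $O(1/\lambda)$, since $\xi$ is centred and $DF$ is Lipschitz. Put $\hat w=w^*-\sum_i\theta_ie_i$. Then

$$|\mathbb EF(\hat w+\xi)-y|\le C|\theta|\,\big(|\theta|+\mathbb E\|\xi\|_2\big)=O(\lambda^{-3/2}).\tag{11}$$

By (T4), (2) and (10),

$$\operatorname{Var}\big(F(\hat w+\xi)-DF(w^*)\xi\big)=O(\lambda^{-3}).\tag{12}$$

**Step 3: its ELBO.** Let $Q\in\mathcal M$ be the law of $\hat w+\xi$. The SDE gives

$$DF(w^*)\xi=\frac1\lambda\int A_t\Gamma_t^{-1}\,\mathrm dB_t-\frac1\lambda\int A_t\Gamma_t^{-1}\,\mathrm d\xi_t.$$

By integration by parts and (10), the last term has root mean square $O(\lambda^{-3/2})$. Together with (11) and (12), this yields

$$\mathbb E_Q|F-y|^2=\lambda^{-2}\Big(\int\operatorname{tr}(H_t\Gamma_t^{-2})\,\mathrm dt+o(1)\Big).$$

The covariance $V_t$ of $\xi_t$ solves $\dot V=I-\lambda(\Gamma V+V\Gamma)$. Multiplying by $\Gamma$, taking traces and integrating by parts gives $\frac{\lambda^2}2\int\operatorname{tr}(\Gamma^2V)=\frac\lambda4\int\operatorname{tr}\Gamma+O(1)$. By Girsanov's theorem and (1), the left side equals $\mathrm{KL}(Q\|P)+O(1)$. Therefore

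$$J_\beta(Q)=\beta^{1/3}\Big(\int_0^T\operatorname{tr}\big(\tfrac14\Gamma_t+\tfrac12H_t\Gamma_t^{-2}\big)\,\mathrm dt+o(1)\Big).$$

Let $\Gamma_t$ approximate $(4H_t+\eta I)^{1/3}$ uniformly, and then let $\eta\downarrow0$. The integral tends to $c_+\mathcal S(w^*)$. This proves the upper bound in (i).

**Step 4: the lower bound and the variance.** Suppose that $Q_\beta\in\mathcal M$ and $J_\beta(Q_\beta)\le C_1\beta^{1/3}$. By Step 3, this holds for near-minimisers. Then $F\to y$ in $Q_\beta$-probability, so $\liminf\mathbb E_{Q_\beta}\mathcal S\ge\Lambda_-$. Lemma 2 and (9) give the lower bound in (i).

For (iii), the bound $\operatorname{Var}_{Q_\beta}F\le2C_1\beta^{-2/3}$ is immediate. Choose $R\ge1$ with $R^{1/3}c_-\Lambda_-\ge C_1+2$. Lemma 2, applied with $R\beta$ in place of $\beta$, gives $\frac{R\beta}2\operatorname{Var}_{Q_\beta}F\ge\beta^{1/3}$ for large $\beta$. For the posterior, $\frac\beta2\operatorname{Var}_{\Pi_\beta}F\le J_\beta(\Pi_\beta)=-\log Z_\beta$, and (9) applies.

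**Step 5: equality of the coefficients.** Suppose that $DF\,DF^*\succeq\gamma I$ on $\{|F-y|\le\varepsilon\}$. From a point $w$ with $|F(w)-y|<\varepsilon$, run the flow

$$\partial_sw=-DF^*(DF\,DF^*)^{-1}(F-y)$$

in $L^2$. Along it, $F-y$ decays as $e^{-s}$ and the speed is at most $\gamma^{-1/2}|F-y|$. It therefore converges to a regular fit within distance $\gamma^{-1/2}|F(w)-y|$ of $w$. Uniform continuity of $\mathcal S$ gives $\Lambda_-=\Lambda_+$. This value is positive, because $\int\operatorname{tr}H_t\ge\gamma$ on the set and $H_t$ is bounded. ∎

### A.5. Proof of Theorem 4.3

Write $F=(F_{x_i})_{i\le n}$, $\tilde F=n^{-1/2}F$ and $\Delta(w)=F(w)-F(w^\circ)$. Then $\Pi_n=Z^{-1}e^{-\ell}P$, where $\ell=\frac12|\Delta|^2-\langle\epsilon,\Delta\rangle$. Fix $\gamma\in(0,1/3)$.

**Step 1: the observation noise.** By Assumption S, each $x$-derivative of $F_x(w)$ of positive order is bounded uniformly in $w$. Divide a cube containing the inputs into order $n^{\gamma/2}$ equal subcubes. Piecewise Taylor polynomials of a sufficiently high fixed degree approximate $x\mapsto F_x(w)$ within $C/n$.

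So there is a deterministic subspace $E_n$, of dimension $O(n^{\gamma/2})$, with $\operatorname{dist}(F(w),E_n)\le Cn^{-1/2}$ for all $w$. Let $\pi$ be the orthogonal projection onto $E_n$. For each fixed $\delta\in(0,1]$ and uniformly in $w$,

$$|\langle\epsilon,\Delta\rangle|\le|\pi\epsilon|\,|\Delta|+Cn^{-1/2}|\epsilon|\le\tfrac\delta2|\Delta|^2+O_{\mathbb P}(n^{\gamma/2}).\tag{13}$$

**Step 2: the evidence.** If $\|w\|_\infty\le n$, then $|F(w)|\le Cn^2$. These values of $F$ lie near $E_n$, so they can be covered by $N_n\le\exp(Cn^{\gamma/2}\log n)$ disjoint Borel cells of diameter at most one. The cells with prior mass below $1/(nN_n)$ have total mass at most $1/n$.

Since $w^\circ\sim P$, it follows that $P(|\Delta|\le1)\ge1/(nN_n)$ with probability tending to one. With (13), this gives $|\log Z|=O_{\mathbb P}(n^\gamma)$. Hence, uniformly over all laws $Q$,

$$\begin{aligned}\mathrm{KL}(Q\|\Pi_n)&\ge\mathrm{KL}(Q\|P)+\tfrac{1-\delta}2\,\mathbb E_Q|\Delta|^2-O_{\mathbb P}(n^\gamma),\\ \mathrm{KL}(Q\|\Pi_n)&\le\mathrm{KL}(Q\|P)+\mathbb E_Q|\Delta|^2+O_{\mathbb P}(n^\gamma).\end{aligned}\tag{14}$$

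**Step 3: the lower bound and the variances.** Taking $Q=\Pi_n$ and $\delta=1/2$ in (14) proves the claim about the posterior variance.

Next, note that $\mathbb E_Q|\Delta|^2\ge n\operatorname{Var}_Q\tilde F$. Apply Lemma 2 to $\tilde F$ with $\beta=(1-\delta)n$ and $C_1>c_-\sup_ns_n$. Laws with $\mathrm{KL}(Q\|P)>C_1\beta^{1/3}$ satisfy the required bound trivially. Letting $\delta\downarrow0$ gives the lower bound on $\mathrm{Gap}_n$.

For $Q_n$ as in the statement, (14) gives $\mathrm{KL}(Q_n\|P)=O_{\mathbb P}(n^{1/3})$ and $\operatorname{Var}_{Q_n}\tilde F=O_{\mathbb P}(n^{-2/3})$. On the event $\mathrm{KL}(Q_n\|P)\le C_1n^{1/3}$, Lemma 2 with $\beta=Rn$ and $R$ large gives the matching lower bound on the variance, as in Step 4 of A.4.

**Step 4: the upper bound.** Since $P\ll W$, it suffices to prove the following $O_{\mathbb P}$ estimates for $w^\circ\sim W$. Let $\hat w$ be the linear interpolation of $w^\circ$ on $\lambda=\lceil n^{1/3}\rceil$ equal intervals. Let $\xi$ be an independent copy of the process in Step 2 of A.4, with $\Gamma=I$.

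Each of $\zeta=\xi$ and $\zeta=w^\circ-\hat w$ is a centred Gaussian path that is independent of $\hat w$ and satisfies (10). By (2),

$$\mathbb E|\tilde F(\hat w+\zeta)-\tilde F(\hat w)|^2\le C\big(\|\operatorname{Cov}\zeta\|_{\rm op}+\mathbb E\|\zeta\|_2^4\big)=O(\lambda^{-2}).$$

Let $Q\in\mathcal M$ be the law of $\hat w+\xi$ given $w^\circ$. Then $\mathbb E_Q|\Delta|^2=O_{\mathbb P}(n\lambda^{-2})$. Also $\mathbb E\int|\partial_t\hat w|^2=\lambda d$, so Girsanov's theorem and (1) give $\mathrm{KL}(Q\|P)=O_{\mathbb P}(\lambda)$. The second line of (14) completes the proof. ∎

### A.6. Proof of Theorem 4.4

**Step 1: bounded controls.** This reduction follows the usual proof of the Boué–Dupuis formula. Work under $P$, whose driving Brownian motion $B$ generates the same filtration as $w$. For a probability density $D$,

$$\mathrm{KL}(DP\|\Pi)=\mathbb E_P[D\log D+D\ell]+\log\mathbb E_Pe^{-\ell}.\tag{15}$$

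Since $\ell\in L^2(P)$, this expression is continuous along sequences of densities that converge in probability and are bounded in $L^4(P)$.

The density $\mathrm d\Pi/\mathrm dP$ is bounded. It is therefore a limit in probability of uniformly bounded densities, each bounded away from zero and Lipschitz in finitely many values of $B$. By the Clark–Ocone formula, each of these has the form

$$\mathcal E(u)=\exp\Big(\int u\cdot\mathrm dB-\tfrac12\int|u|^2\,\mathrm dt\Big)$$

for a bounded adapted process $u$. Fix such a $u^*$ for which (15) is at most $\varepsilon/2$.

If uniformly bounded controls converge to $u^*$ in $L^2(\mathrm dt\otimes P)$, their exponentials converge in probability and are bounded in $L^4$. So it suffices to approximate $u^*$ in this sense by controls of the form $u(t,z_t)$.

**Step 2: finite tables.** By the density of simple adapted processes and martingale convergence, we may assume that

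$$u^*_t=U_j\big(q(w_{s_1}),\dots,q(w_{s_j})\big)\qquad\text{for }t\in(s_j,s_{j+1}].$$

Here $0=s_0<\dots<s_r=T$ is a grid. The map $q:\mathbb R^d\to\{0,\dots,M-1\}$ labels the cells of a finite cubic grid and their common complement. The integer $Z_j=\sum_{1\le i\le j}M^iq(w_{s_i})$ determines all the arguments of $U_j$.

**Step 3: writing and reading the memory.** Let $\tilde q$ be bounded and continuous, and equal to $q$ outside a thin neighbourhood of the cell boundaries. Let $\chi$ be a continuous probability density supported in $[0,\delta]$, with $\delta$ smaller than every grid spacing. Set

$$k(t,w)=\sum_{1\le i<r}M^i\,\chi(t-s_i)\,\tilde q(w).$$

Each $w_{s_i}$ has a density, and the paths are continuous. Choose first the neighbourhood and then $\delta$ small. With probability arbitrarily close to one, $z_t=\int_0^tk(s,w_s)\,\mathrm ds$ then equals $Z_j$ on $[s_j+\delta,s_{j+1}]$ for every $j$.

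Replace $k$ by a clipped ReLU network that approximates it on a large compact set. On the same intervals, $|z_t-Z_j|\le1/4$, still with probability arbitrarily close to one.

The rectangles $[s_j+\delta,s_{j+1}]\times[Z-\frac14,Z+\frac14]$, where $Z$ ranges over the possible values of $Z_j$, are disjoint and finite in number. Choose a ReLU network $u$ that approximates the corresponding table entry on each rectangle, and clip its coordinates at the bound of $u^*$. This is the approximation required in Step 1.

The system for $(w,z)$ has Lipschitz coefficients. By uniqueness and Girsanov's theorem, the law of $w$ is $\mathcal E(u)P$, and its divergence from $P$ is $\frac12\mathbb E_Q\int|u|^2$. This proves (i).

**Step 4: linear memory.** For (ii), repeat Step 2 of A.4 with $\Gamma=I$ and $\lambda=\beta^{1/4}$, and let $Q_0$ be the law of $\xi$. Let $\mathrm dz_t=A_t\xi_t\,\mathrm dt$ with $z_0=0$, so that $z_T=DF(w^*)\xi$. Define

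$$Q_1\propto e^{-\beta|z_T|^2/2}\,Q_0.$$

This is a Doob transform of the linear system $(\xi,z)$ by a Gaussian function of its endpoint, so its drift is linear in $(\xi,z)$. The law $Q_1$ is centred Gaussian with covariance at most that of $Q_0$. Hence (10)–(12) hold under $Q_1$, with $\hat w$ redefined accordingly. Moreover,

$$\mathbb E_{Q_1}|z_T|^2\le m/\beta,\qquad\mathrm{KL}(Q_1\|Q_0)\le-\log\mathbb E_{Q_0}e^{-\beta|z_T|^2/2}=O(\log\beta).$$

By Itô's formula, the log-density of $Q_0$ with respect to Wiener measure is at most $\lambda Td/2$. Let $Q$ be the law of $\hat w+\xi$ under $Q_1$. Using (1), we obtain

$$\mathrm{KL}(Q\|\Pi_\beta)\le J_\beta(Q)=O\big(\lambda+\beta\lambda^{-3}+\log\beta\big)=O(\beta^{1/4}).\qquad∎$$
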